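# The square-root threshold for the k-nearest neighbor classifier at a site of the training field

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the k-nearest neighbor rule when the point to be classified is observed at a site of the random field that supplies the training sample. Only the mixing coefficients between pairs of sites are restricted, and the feature distribution is arbitrary. For a summable mixing rate and $\hat{\mathbf n}$ training sites, we prove that the error probability tends to the Bayes risk, for every such field with a unique Bayes rule, if and only if $k/\sqrt{\hat{\mathbf n}}\to\infty$. The exact threshold is obtained for every other mixing rate as well. For summable rates, the threshold disappears under strict stationarity or under mixing between a site and a set of sites. We also find the exact worst-case rate of convergence for Lipschitz regression functions in dimension at least two.

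**Keywords** Bayes risk · random field · dependent test point · k-nearest neighbor rule · pairwise mixing · consistency.

**Mathematics Subject Classification (2010)** 62H11 · 62H30 · 62G20

## 1 Introduction

Maps of land cover, soil type or species presence are often made by training a classifier on the surveyed part of a region and applying it elsewhere in that region. The point to be classified then depends on the training data. The classical theory of the k-nearest neighbor rule, due to [18] and presented in [5] and [9], takes this point to be an independent draw.

For dependent data, [11] find the asymptotic nearest neighbor risk in a class that includes hidden Markov models, and [13] allow arbitrary features with conditionally independent labels. Nearest neighbor radii at a fixed point are studied by [8]. On lattices, [1] predict at an unobserved site by a kernel-weighted rule with $k\sim\hat{\mathbf n}^{\gamma}$, $\gamma>1/2$, assuming a Lipschitz density, bounded joint densities and fast polynomial mixing between sets of sites. Recently, [4] obtains uniform consistency under smoothness and small-ball conditions, with noise independent of the features.

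The closest work is that of Younso, Kanaya and Azhari [20]. They prove consistency for strongly mixing fields, with no smoothness assumption, when the features have a density and $k/\sqrt{\hat{\mathbf n}}\to\infty$. They pose the problem at a site of the field, but their proof bounds the risk for an independent test point, and it uses mixing only between pairs of sites. The present paper asks which values of $k$ work at a site of the field itself under such two-site information.

Let $\{Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ be a random field with values in $\mathbb R^d\times\{0,1\}$, all $Z_{\mathbf i}$ having the same law $\nu$. Denote by $\mu$ the law of $X_{\mathbf i}$, and put $\eta(x)=\mathbb E(Y_{\mathbf i}\mid X_{\mathbf i}=x)$. The Bayes rule is $g^*=\mathbb 1_{\{\eta>1/2\}}$ and its risk is $L^*$. The field is observed on $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites, and $\mathbf n\to\infty$ means $\min_l n_l\to\infty$. Distances are Euclidean, and $S_{x,r}$ is the closed ball with center $x$ and radius $r\ge0$. The rule is
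$$\eta_{\mathbf n}(x)=\frac1k\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w_x(X_{\mathbf i})Y_{\mathbf i},\qquad g_{\mathbf n}(x)=\mathbb 1_{\{\eta_{\mathbf n}(x)>1/2\}}.\tag{1}$$
Here $w_x$ equals 1 inside the sphere around $x$ through its $k$-th nearest neighbor and 0 outside. On the sphere it takes the constant value for which $\sum_{\mathbf i}w_x(X_{\mathbf i})=k$, so tied points share their weight as in [18]. We always assume that $k=k(\mathbf n)$ satisfies Stone's conditions
$$k\to\infty\quad\text{and}\quad k/\hat{\mathbf n}\to0\quad\text{as }\mathbf n\to\infty.\tag{2}$$
The classification and regression errors at the site $\mathbf j$ are
$$L_{\mathbf n}(\mathbf j)=\mathbb P\{g_{\mathbf n}(X_{\mathbf j})\ne Y_{\mathbf j}\},\qquad e_{\mathbf n}(\mathbf j)=\mathbb E|\eta_{\mathbf n}(X_{\mathbf j})-\eta(X_{\mathbf j})|.$$
By Markov's inequality, for every $t>0$,
$$|L_{\mathbf n}(\mathbf j)-L^*|\le\mathbb P\{g_{\mathbf n}(X_{\mathbf j})\ne g^*(X_{\mathbf j})\}\le\mu\{|\eta-1/2|\le t\}+e_{\mathbf n}(\mathbf j)/t.\tag{3}$$

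We show that the condition $k/\sqrt{\hat{\mathbf n}}\to\infty$, which enters [20] through a covariance bound, is exactly the one that this harder problem requires. We then give two assumptions that remove it, and we determine the rate of convergence.

## 2 Mixing conditions

For two σ-algebras, put $\alpha(\mathcal A,\mathcal C)=\sup|\mathbb P(A\cap C)-\mathbb P(A)\mathbb P(C)|$, the supremum being over $A\in\mathcal A$ and $C\in\mathcal C$. Fix a nonincreasing function $a:[0,\infty)\to[0,1]$ with $a(0)=1$. We denote by $\mathcal M(a)$ the class of identically distributed fields such that
$$\alpha\big(\sigma(Z_{\mathbf i}),\sigma(Z_{\mathbf j})\big)\le a(\|\mathbf i-\mathbf j\|)\quad\text{for all }\mathbf i,\mathbf j.\tag{4}$$
The choice $a=\mathbb 1_{\{0\}}$ gives the pairwise independent fields. In one theorem we use the stronger condition
$$\alpha\big(\sigma(Z_{\mathbf j}),\sigma(Z_{\mathbf i}:\mathbf i\in E)\big)\le a(\operatorname{dist}(\mathbf j,E))\quad\text{for all }\mathbf j\text{ and all finite }E.\tag{5}$$
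The hypothesis of [20], which concerns two arbitrary finite sets of sites, implies (5) with $a(t)=O(t^{-\theta})$ and $\theta>N$.

The amount of dependence in the training region is measured by
$$A_{\mathbf n}=\sum_{\mathbf h\in\mathcal H_{\mathbf n}}a(\|\mathbf h\|),\qquad\mathcal H_{\mathbf n}=\prod_{l=1}^N\{0,\dots,n_l-1\}.$$
We have $1\le A_{\mathbf n}\le\hat{\mathbf n}$, and $A_{\mathbf n}$ is bounded for the rates of [20]. Call a set $J$ of sites *admissible* if it lies in a translate of $\mathcal I_{\mathbf n}$. Projecting $\mathbf j$ onto that translate, we see that
$$\sum_{\mathbf i\in J}a(\|\mathbf i-\mathbf j\|)\le2^NA_{\mathbf n}\quad\text{for all admissible }J\text{ and all }\mathbf j\in\mathbb Z^N.\tag{6}$$

## 3 Preliminary lemmas and main results

The upper bounds rest on three lemmas, proved in Section 5. For a finite set $J$ of sites and a Borel set $B\subset\mathbb R^d$, define
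$$\Delta_J(B)=\sum_{y=0}^1\Big|\sum_{\mathbf i\in J}\big(\mathbb 1_{\{X_{\mathbf i}\in B,\,Y_{\mathbf i}=y\}}-\nu(B\times\{y\})\big)\Big|.$$
The first lemma uses the random sign argument that [16] applies to density estimators.

**Lemma 1** *Let the field belong to $\mathcal M(a)$. For disjoint Borel sets $E_1,\dots,E_m\subset\mathbb R^d\times\{0,1\}$,*
$$\sum_{c}\big|\operatorname{cov}(\mathbb 1_{E_c}(Z_{\mathbf i}),\mathbb 1_{E_c}(Z_{\mathbf j}))\big|\le4a(\|\mathbf i-\mathbf j\|).\tag{7}$$
*For disjoint Borel sets $B_1,\dots,B_m\subset\mathbb R^d$ and admissible $J$,*
$$\sum_c\mathbb E\,\Delta_J(B_c)^2\le2^{N+3}\,\hat{\mathbf n}A_{\mathbf n}.\tag{8}$$

The second is a version for measures of the fact that nearest neighbor graphs have small separators [14]. Its proof combines Stone's cone argument with a randomly shifted dyadic grid, as used by [3].

**Lemma 2** *For each $\delta\in(0,1)$ there is $K=K(d,\delta)\ge2^d$ with the following property. Let $\mu$ be a probability measure on $\mathbb R^d$, let $0<\varepsilon<1$, and put $\rho(x)=\min\{r\ge0:\mu(S_{x,r})\ge\varepsilon\}$. Then there are a Borel partition $\mathcal P$ of $\mathbb R^d$ into at most $2/\varepsilon$ cells and a Borel set $G$ with $\mu(G)\ge1-\delta$ such that*

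*(i) each cell is a singleton or has mass at most $K\varepsilon$;*

*(ii) for each $x\in G$, the ball $S_{x,\rho(x)}$ lies in one cell.*

The third is a partition result of the type introduced by [19]. We prove it for arbitrary measures with the normalization used by [7].

**Lemma 3** *For each $\delta>0$ there is $R=R(d,\delta)$ with the following property. For every finite Borel measure $\lambda$ on $\mathbb R^d$, there is a Borel partition into at most $R$ pieces such that, for every open or closed ball $B$, the pieces meeting both $B$ and its complement have total mass at most $\delta\lambda(\mathbb R^d)$.*

We now state the main results. The first one gives consistency at all sites.

**Theorem 1** *Suppose that the field belongs to $\mathcal M(a)$, that (2) holds and that*
$$k\big/\sqrt{\hat{\mathbf n}A_{\mathbf n}}\to\infty.\tag{9}$$
*Then, whatever the law $\nu$, we have $\sup_{\mathbf j\in\mathbb Z^N}e_{\mathbf n}(\mathbf j)\to0$. If in addition*
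$$\mu\{\eta=1/2\}=0,\tag{10}$$
*then $\sup_{\mathbf j\in\mathbb Z^N}|L_{\mathbf n}(\mathbf j)-L^*|\to0$.*

The proof uses nothing about the test point except that its law is $\mu$. It therefore covers an independent test point too. In that case (10) is not needed (see [5], Theorem 2.2), and we recover Theorem 1 of [20] without a density. At a site of the field, (10) cannot be dropped, as Section 4 shows. The next theorem proves that (9) is necessary.

**Theorem 2** *Suppose that (2) holds and (9) does not. Then there is a field in $\mathcal M(a)$, with $\mu$ uniform on $[0,1]^d$ and $\eta\equiv1/4$, such that*
$$\limsup_{\mathbf n\to\infty}L_{\mathbf n}(\mathbf 0)>L^*.$$

For $a=\mathbb 1_{\{0\}}$, the field we construct has i.i.d. features and pairwise independent observations. The phenomenon is related to the buckets of size $\sqrt n$ that can occur in pairwise independent hashing (see [2] and [15]). It disappears under either of two further assumptions.

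**Theorem 3** *Suppose that the field belongs to $\mathcal M(a)$ and that either (i) it is strictly stationary or (ii) it satisfies (5). Then Theorem 1 remains true when (9) is replaced by $k/A_{\mathbf n}\to\infty$.*

Thus, under the full mixing hypothesis of [20], Stone's conditions suffice at every site for every law satisfying (10). The same holds for stationary fields with summable two-site coefficients. We do not claim that $k/A_{\mathbf n}\to\infty$ is necessary in Theorem 3 when $A_{\mathbf n}$ is unbounded.

The last theorem gives the exact rate above the threshold.

**Theorem 4** *Let $d\ge2$, and suppose that (2) and (9) hold. Let $\mathcal L(a)$ be the class of fields in $\mathcal M(a)$ with $\mu$ uniform on $[0,1]^d$ and $\eta$ 1-Lipschitz. Then, for large $\mathbf n$,*
$$\sup_{\mathcal L(a)}e_{\mathbf n}(\mathbf 0)\asymp\Big(\frac{\hat{\mathbf n}A_{\mathbf n}}{k^2}\Big)^{1/(d+1)}+\Big(\frac k{\hat{\mathbf n}}\Big)^{1/d},$$
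*with constants depending only on $d$ and $N$. The upper bound holds at every site.*

The first exponent comes from the Fourier transform of a ball, as in the lattice point estimate of [10]. For bounded $A_{\mathbf n}$, the best choice is $k\asymp\hat{\mathbf n}^{(2d+1)/(3d+1)}$, with error of order $\hat{\mathbf n}^{-1/(3d+1)}$. For i.i.d. data, the usual choice $k\asymp\hat{\mathbf n}^{2/(d+2)}$ gives $\hat{\mathbf n}^{-1/(d+2)}$ (see [9]). By Theorem 2, that choice is not even consistent here.

## 4 Examples

Take $n_1=\dots=n_N$ and $a(t)=\min(1,t^{-\theta})$. Table 1 lists the orders that $k$ must exceed, together with the best rate in Theorem 4.

| | Exact threshold (Theorems 1, 2) | Sufficient order (Theorem 3) | Best rate (Theorem 4) |
|---|---|---|---|
| $\theta>N$ | $\hat{\mathbf n}^{1/2}$ | $1$ | $\hat{\mathbf n}^{-1/(3d+1)}$ |
| $\theta=N$ | $(\hat{\mathbf n}\log\hat{\mathbf n})^{1/2}$ | $\log\hat{\mathbf n}$ | $(\log\hat{\mathbf n}/\hat{\mathbf n})^{1/(3d+1)}$ |
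| $0<\theta<N$ | $\hat{\mathbf n}^{1-\theta/(2N)}$ | $\hat{\mathbf n}^{1-\theta/N}$ | $\hat{\mathbf n}^{-\theta/(N(3d+1))}$ |

**Table 1** Polynomial mixing rates

The rates in the last column are not minimax. On each cube of a grid of mesh $1/\ell$, estimate $\eta$ by $\ell^d/\hat{\mathbf n}$ times the number of observations in the cube with label 1. By (8), the expected uniform error is $O(\ell^{-1}+\ell^d\sqrt{A_{\mathbf n}/\hat{\mathbf n}})$. The best $\ell$ gives $O((A_{\mathbf n}/\hat{\mathbf n})^{1/(2d+2)})$, which is smaller for every $d\ge2$.

To see the role of (10), let $N=1$. Let the $Z_{2t}$ be i.i.d., each with a uniform feature and an independent fair label, and put $Z_{2t+1}=(X_{2t},1-Y_{2t})$. This sequence is 1-dependent and $\eta\equiv1/2$. For odd $n$, the votes of the sites $2,\dots,n$ cancel in pairs, so $g_n(X_0)=Y_1=1-Y_0$. Hence $L_n(0)=1$ for every $k$, while $L^*=1/2$.

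Finally, deleting one observation changes $\eta_{\mathbf n}$ by at most $1/k$, since the other weights can only increase and their total gain is at most 1. Theorems 1 and 3 therefore apply when a bounded number of sites of $\mathcal I_{\mathbf n}$ are held out for testing, as in the simulations of [20].

## 5 Proofs

We write $I=\mathcal I_{\mathbf n}$ and $A=A_{\mathbf n}$. Unnamed positive constants $C,c$ do not depend on $\mathbf n$ or $\mathbf j$. Let $V_J(B)$ be the number of $\mathbf i\in J$ with $X_{\mathbf i}\in B$. The quantity $\Delta_J(B)$ is subadditive over disjoint unions in each argument, and
$$\Delta_{J'}(B')\le V_J(B)+|J|\mu(B)\le\Delta_J(B)+2|J|\mu(B)\quad\text{if }J'\subset J,\ B'\subset B.\tag{11}$$

We also need a deterministic bound. Suppose that $\hat{\mathbf n}\mu(S_{x,\rho})\ge2k$, and that every open or closed ball $B$ with center $x$ and radius at most $\rho$ satisfies $\Delta_I(B)\le uk$ and $\int_B|\eta-\eta(x)|\,d\mu\le b\mu(B)$. Then
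$$|\eta_{\mathbf n}(x)-\eta(x)|\le u+2b.\tag{12}$$
Indeed, we may assume $u<1$. Then $S_{x,\rho}$ contains at least $k$ observations, so $w_x$ is a convex combination of the indicators of two such balls. It follows that $\hat{\mathbf n}\int w_x\,d\mu\le k+uk\le2k$. It also follows that $\sum_{\mathbf i}w_x(X_{\mathbf i})(Y_{\mathbf i}-\eta(x))$ is within $uk$ of $\hat{\mathbf n}\int w_x(\eta-\eta(x))\,d\mu$, whose modulus is at most $2kb$.

**Proof of Lemma 1** Let $s_c$ be the sign of the $c$-th covariance, and let $\xi_c$ be independent random signs. The sum in (7) is the average over $\xi$ of
$$\operatorname{cov}\Big(\sum_cs_c\xi_c\mathbb 1_{E_c}(Z_{\mathbf i}),\ \sum_c\xi_c\mathbb 1_{E_c}(Z_{\mathbf j})\Big).$$
Both variables are bounded by 1, so (7) follows from the inequality $|\operatorname{cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\alpha(\sigma(U),\sigma(V))$ (see [16]). To obtain (8), apply (7) to the sets $B_c\times\{y\}$, sum over $\mathbf i,\mathbf j\in J$ and use (6). □

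**Proof of Lemma 2** The function $\rho$ is 1-Lipschitz, and the open ball with center $x$ and radius $\rho(x)$ has mass at most $\varepsilon$. Fix $y$. Cover $\mathbb R^d\setminus\{y\}$ by $\gamma=\gamma(d)$ cones with apex $y$, in each of which all angles are less than $\pi/3$. If $x,x'$ lie in one cone and $\|x'-y\|\le\|x-y\|\le\rho(x)$, then $\|x'-x\|<\rho(x)$. Thus the points $x$ of a cone with $\|x-y\|\le\rho(x)$ lie in an increasing union of sets of mass at most $\varepsilon$. Also, $\mu\{y\}\le\varepsilon$ if $\rho(y)>0$. Hence
$$\mu\{x:\rho(x)>0,\ y\in S_{x,\rho(x)}\}\le(\gamma+1)\varepsilon.\tag{13}$$

Put $\varepsilon'=2^{-d}K\varepsilon$, and let $\mathcal A$ be the set of atoms of mass at least $\varepsilon'$. After a translation, $\mu([0,L)^d)\ge1-\varepsilon'$ for some $L$. For $u\in[0,L)^d$, consider the dyadic subcubes of $u+[-L,L)^d$, a cube which contains $[0,L)^d$. In some generation, every cube $Q$ has $\mu(Q\setminus\mathcal A)<\varepsilon'$. Otherwise a nested sequence of cubes would produce an atom of mass at least $\varepsilon'$ outside $\mathcal A$.

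Starting from that generation and moving to larger cubes, call *residue* of $Q$ what remains of it after removing $\mathcal A$ and the cubes already marked. Mark $Q$ if its residue has mass at least $\varepsilon'$. Each child of $Q$ contributes less than $\varepsilon'$ to the residue, so every residue has mass at most $K\varepsilon$.

Let $\mathcal P$ consist of the residues of the marked cubes, the singletons of $\mathcal A$, and the rest of $\mathbb R^d$, whose mass is at most $2\varepsilon'$. There are at most $1/\varepsilon'$ cells of the first two kinds. This gives (i) and the bound on the number of cells.

Put $\tau=\delta/(8d)$. If the connected set $S=S_{x,\rho(x)}$ does not lie in one cell, then $\rho(x)>0$ and one of the following holds:

(a) $S$ meets the boundary of a dyadic cube of side at least $\rho(x)/\tau$;

(b) $S$ meets $\mathcal A$, or meets the closure of a marked cube of side less than $\rho(x)/\tau$.

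In case (a), let $s$ be the least dyadic side with $s\ge\rho(x)/\tau$. The boundaries concerned lie in the hyperplanes $\{z:z_l\in u_l+(s/2)\mathbb Z\}$. For uniformly distributed $u$, the ball meets one of these with probability at most $4d\rho(x)/s\le\delta/2$. By Fubini's theorem, we can fix $u$ so that the points of type (a) have mass at most $\delta/2$.

If $S$ meets the closure of a cube $Q$ of side $s<\rho(x)/\tau$, it contains a ball of radius $\tau s$ that meets $\overline Q$. It then contains a point of a fixed $\tau s$-net of the $\tau s$-neighborhood of $\overline Q$. This net can be chosen with at most $C(d,\tau)$ points. By (13), the points of type (b) have mass at most $C(d,\tau)(\gamma+1)\varepsilon/\varepsilon'$, which is at most $\delta/2$ for $K$ large enough. Take for $G$ the set of points of neither type. □

**Proof of Lemma 3** We claim that for each $m$ there are $R_m$ and $c_m>0$ with the following property. Every probability measure $\lambda$ on the unit sphere of $\mathbb R^m$ admits a Borel partition into at most $R_m$ pieces such that, for each $z\in\mathbb R^m$, the pieces on which $\operatorname{sign}\langle\cdot,z\rangle$ is constant have total mass at least $c_m$.

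This is clear for $m=1$. If some linear hyperplane has mass at least $1/(2m)$, apply the induction hypothesis within it, and take its complement as one more piece.

Otherwise, compactness gives $\tau\in(0,1)$ such that $\lambda\{v:|\langle v,z\rangle|<\tau\}\le1/(2m)$ for all unit vectors $z$. Consider $F(T)=\int\log\|Tv\|\,\lambda(dv)$ on the matrices of determinant 1. If $T$ has largest singular value $e^t$, with right singular vector $z$, then
$$\|Tv\|\ge\max\big(e^t|\langle v,z\rangle|,\ e^{-(m-1)t}\big).$$
Hence $F(T)\ge t/2+\log\tau$, and $F$ has a minimizer $T$. Put $u(v)=Tv/\|Tv\|$. Differentiating $F(e^{sH}T)$ at $s=0$, for all $H$ of trace zero, shows that $\int\langle u(v),z\rangle^2\lambda(dv)=1/m$ for every unit $z$. So $|\langle u(v),z\rangle|\ge(2m)^{-1/2}$ on a set of mass at least $1/(2m)$.

Partition the sphere into sets of diameter less than $(2m)^{-1/2}$, and take their preimages under $u$. On every piece that meets the set just found, $\langle u(v),z\rangle$ has constant sign. This is also the sign of $\langle v,T^{\top}z\rangle$, which proves the claim.

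Now apply the claim again inside each piece. After $t$ rounds there are at most $R_m^t$ pieces, and those on which a given sign is not constant have mass at most $(1-c_m)^t$. Membership of $x$ in a ball is determined by the sign of a linear function of $(1,x,\|x\|^2)$. Normalizing this vector and taking $m=d+2$ proves the lemma. □

**Proof of Theorem 1** Fix $\delta\in(0,1/2)$; the constants may depend on $\delta$. Apply Lemma 2 with $\varepsilon=2k/\hat{\mathbf n}$, and let $P(x)$ be the cell containing $x$. Call a cell *heavy* if its mass exceeds $K\varepsilon$, in which case it is a singleton. Put $q_P=\mu(P)$ for heavy cells and $q_P=\varepsilon$ for the others. Thus
$$\hat{\mathbf n}q_P\ge2k,\qquad\mu(P)\le Kq_P,\qquad|\mathcal P|\le\hat{\mathbf n}/k.\tag{14}$$
Divide each cell $P$ into pieces by Lemma 3, applied to $\mu|_P$ with $\delta/K$ in place of $\delta$. Let $T_J(P)$ be the sum of $\Delta_J(Q)$ over the pieces $Q$ of $P$. By (8) and the Cauchy–Schwarz inequality,
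$$\sum_{P\in\mathcal P}\mathbb E\,T_J(P)^2\le C\hat{\mathbf n}A\quad\text{for admissible }J.\tag{15}$$
We say that $P$ is *bad for $J$* if $T_J(P)>\delta\hat{\mathbf n}q_P$.

By the Lebesgue–Besicovitch theorem ([6], Section 1.7), the $\mu$-average of $|\eta-\eta(x)|$ over $S_{x,r}$ tends to zero as $r\to0$, for $\mu$-almost all $x$. Moreover, $\rho(x)\downarrow0$ on the support of $\mu$ as $\varepsilon\downarrow0$. For large $\mathbf n$, there is therefore a set $G_{\mathbf n}\subset G$ with $\mu(G_{\mathbf n})\ge1-2\delta$ on which these averages are at most $\delta$ for all $r\le\rho(x)$. The same bound for open balls follows by monotone convergence.

Let $x\in G_{\mathbf n}$, and suppose that $P=P(x)$ is not bad for $I$. Assume first that $P$ is not heavy. Every ball $B$ with center $x$ and radius at most $\rho(x)$ lies in $P$. Applying (11) to the pieces cut by $B$, we get
$$\Delta_I(B)\le T_I(P)+2\hat{\mathbf n}(\delta/K)\mu(P)\le6\delta k.$$
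By (12), $|\eta_{\mathbf n}(x)-\eta(x)|\le8\delta$. If $P=\{x\}$ is heavy, at least $(1-\delta)\hat{\mathbf n}\mu\{x\}\ge k$ features equal $x$. Then $\eta_{\mathbf n}(x)$ is the mean of their labels, and its error is at most $\delta/(1-\delta)\le2\delta$.

Since $X_{\mathbf j}$ has law $\mu$ and $G_{\mathbf n}$ is not random, we obtain for every $\mathbf j$
$$e_{\mathbf n}(\mathbf j)\le10\delta+\pi_{\mathbf n}(\mathbf j),\qquad\pi_{\mathbf n}(\mathbf j)=\mathbb P\{P(X_{\mathbf j})\text{ is bad for }I\}.\tag{16}$$
By (14), (15) and Chebyshev's inequality,
$$\pi_{\mathbf n}(\mathbf j)\le\mathbb P\{\text{some cell is bad for }I\}\le C\hat{\mathbf n}A/k^2\to0.$$
As $\delta$ is arbitrary, the first assertion follows. The second follows from (3). □

For the lower bounds we need two constructions. The first hides a perturbation of $\eta$, chosen as a function of the test point, from every pair of observations. Its Gaussian step is the sine transform of [12]. Matrix norms are operator norms.

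**Lemma 4** *Let $\mu$ be uniform on $[0,1]^d$, let $\eta\equiv p\in[1/4,3/4]$, and let $Z_{\mathbf 0}$ have the corresponding law $\nu$. Divide $[0,1]^d$ into equal cubes $C_1,\dots,C_m$, and let $M\ge\max(m,2)$. Let $\Theta=\zeta\vartheta(X_{\mathbf 0})$, where $\vartheta$ is a Borel map into $\mathbb R^m$ and $\zeta$ is a centered random variable independent of $Z_{\mathbf 0}$. Suppose that $p+\Theta_c\in[0,1]$ for all $c$, and that $\Gamma=\mathbb E\Theta\Theta^\top$ satisfies*
$$\|\Gamma\|\le m/(144M).\tag{17}$$
*Then there are $Z'_1,\dots,Z'_M$ with law $\nu$, and an event $\mathcal E$ of probability $1/3$ independent of $(X_{\mathbf 0},\zeta)$, such that*

*(i) $Z_{\mathbf 0},Z'_1,\dots,Z'_M$ are pairwise independent, and $Y_{\mathbf 0}$ is independent of all the other variables taken together;*

*(ii) given $\mathcal E$, $X_{\mathbf 0}$ and $\zeta$, the $Z'_u$ are i.i.d., with feature law $\mu$ and regression function $p+\Theta_c$ on $C_c$.*

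**Proof** Put $\lambda=m/(72M)$, and let $\Gamma^\circ$ be $\Gamma$ with its diagonal replaced by zeros. Both $\Gamma$ and its diagonal lie between $0$ and $\|\Gamma\|\mathrm{Id}$, so $\|\Gamma^\circ\|\le\lambda/2$. The operator norm is submultiplicative for entrywise products. Hence the entrywise sine of $\pi\Gamma^\circ/(2\lambda)$ has norm at most $\sinh(\pi/4)<1$.

Let $W$ be an independent centered Gaussian vector whose covariance is the identity minus this matrix. Put $\Theta'_c=\sqrt\lambda\operatorname{sign}W_c$, so that $|\Theta'_c|<1/4$. The identity $\mathbb E(\operatorname{sign}W_c\operatorname{sign}W_{c'})=(2/\pi)\arcsin\mathbb E(W_cW_{c'})$ gives $\mathbb E\Theta'\Theta'^\top=\lambda\,\mathrm{Id}-\Gamma^\circ$.

Draw i.i.d. uniform features $X'_u$, independent of everything so far. Label them by one of three schemes, chosen independently with equal probabilities.

1. Draw conditionally independent labels with mean $p+\Theta_c$ on $C_c$. The choice of this scheme is the event $\mathcal E$.
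2. Do the same with $\Theta'$ in place of $\Theta$.
3. In each $C_c$, pair the features uniformly at random, leaving at most one unpaired. Give each pair two Bernoulli($p$) labels with covariance $-\kappa_c$, and each unpaired feature a Bernoulli($p$) label. All these draws are independent.

The third scheme is possible whenever $0\le\kappa_c\le1/16$. Let $p_0$ be the probability that $X'_u$ and $X'_v$ are paired, given their values, when these lie in one cube. In a cube containing $t$ features, two given ones are paired with probability at least $1/t$. By Jensen's inequality, $p_0\ge1/(2+M/m)\ge m/(3M)$. We may therefore take
$$\kappa_c=(\Gamma_{cc}+\lambda)/p_0\le(3\lambda/2)(3M/m)=1/16.$$

Given $Z_{\mathbf 0}$ and all the features, each label has mean $p$. So $Z'_u$ has law $\nu$ and is independent of $Z_{\mathbf 0}$. Given only $X'_u\in C_c$ and $X'_v\in C_{c'}$, with $u\neq v$, the covariance of the two labels is $(\Gamma_{cc'}-\Gamma_{cc'})/3$ if $c\ne c'$, and $(\Gamma_{cc}+\lambda-p_0\kappa_c)/3$ if $c=c'$. Both vanish, and uncorrelated Bernoulli variables are independent. Finally, $Y_{\mathbf 0}$ is independent of $X_{\mathbf 0}$ and has not been used. □

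The second construction spreads such an array over the lattice at the prescribed mixing rate.

**Lemma 5** *There is $C_0=C_0(N)\ge2$ with the following property. For $1\le s\le A$ and $M=\lceil C_0\hat{\mathbf n}/s\rceil$, there is a random map $\varphi:I\to\{1,\dots,M\}$ such that, for all $\mathbf i,\mathbf j\in I$,*
$$\mathbb P\{\varphi(\mathbf i)=\varphi(\mathbf j)\}\le a(\|\mathbf i-\mathbf j\|),\qquad\sum_{\mathbf i'\in I}\mathbb P\{\varphi(\mathbf i)=\varphi(\mathbf i')\}\le2s.$$

**Proof** Put $c_0=((3N)^N+2\cdot3^N)^{-1}$ and $C_0=6^N/c_0$. If $c_0s<1$, take $\varphi$ injective. Otherwise, put $v(b)=\prod_l\min(b,n_l)$, and let $b$ be the largest integer with $v(b)\le c_0s$. Then $v(b)\ge2^{-N}v(b+1)>2^{-N}c_0s$. We can thus divide $\prod_l\{1,\dots,2n_l\}$ into at most $3^N\hat{\mathbf n}/v(b)\le M$ boxes, each with at most $v(b)$ sites and diameter at most $\sqrt Nb$.

Let $\Sigma=\sum_{\mathbf h\in\mathcal H_{\mathbf n}}a(2\|\mathbf h\|+\sqrt Nb)$. The coordinatewise map $\mathbf h\mapsto\lfloor\mathbf h/3\rfloor$ is at most $3^N$-to-one, and $2\|\lfloor\mathbf h/3\rfloor\|+\sqrt Nb\le\|\mathbf h\|$ whenever $\|\mathbf h\|\ge3\sqrt Nb$. At most $(3N)^Nv(b)$ points of $\mathcal H_{\mathbf n}$ fail this last condition. Hence
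$$\Sigma\ge3^{-N}\big(A-(3N)^Nv(b)\big)\ge2v(b).$$

Draw independent $U_{\mathbf i}\in\mathcal H_{\mathbf n}$ with $\mathbb P\{U_{\mathbf i}=\mathbf h\}=a(2\|\mathbf h\|+\sqrt Nb)/\Sigma$. Let $\varphi(\mathbf i)$ be the index of the box containing $\mathbf i+U_{\mathbf i}$. Suppose that $\mathbf i\neq\mathbf j$, $\varphi(\mathbf i)=\varphi(\mathbf j)$ and $\|U_{\mathbf i}\|\ge\|U_{\mathbf j}\|$. Then $2\|U_{\mathbf i}\|+\sqrt Nb\ge\|\mathbf i-\mathbf j\|$. Given $U_{\mathbf j}$, this leaves at most $v(b)$ values of $U_{\mathbf i}$, each of probability at most $a(\|\mathbf i-\mathbf j\|)/\Sigma$. By symmetry, the first bound follows.

Each box receives at most $v(b)$ sites in expectation, so the sum in the second bound is at most $1+v(b)\le2s$. □

We combine the two lemmas by taking $\varphi$ independent of everything else and setting $Z_{\mathbf i}=Z'_{\varphi(\mathbf i)}$ for $\mathbf i\in I$. The law of $(Z_{\mathbf i},Z_{\mathbf j})$ is a mixture of $\nu\otimes\nu$ and the diagonal coupling, the latter with weight $\mathbb P\{\varphi(\mathbf i)=\varphi(\mathbf j)\}$. Each $Z_{\mathbf i}$ is independent of $Z_{\mathbf 0}$. Thus (4) holds on $I\cup\{\mathbf 0\}$.

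Given $\mathcal E$, $X_{\mathbf 0}$ and $\zeta$, the count in a ball $B$, which may depend on $X_{\mathbf 0}$, satisfies
$$\mathbb EV_I(B)=\hat{\mathbf n}\mu(B),\qquad\operatorname{var}V_I(B)\le\mu(B)\,\mathbb E\sum_u|\varphi^{-1}(u)|^2\le2s\hat{\mathbf n}\mu(B).\tag{18}$$

**Proof of Theorem 2** There is a sequence $\mathbf n_t\to\infty$ along which $k^2\le C_1\hat{\mathbf n}A$. Passing to a subsequence, we may assume that the regions are nested, that $\hat{\mathbf n}_{t-1}<k(\mathbf n_t)/2$, and that $\hat{\mathbf n}/k$ is always large.

Fix $\mathbf n=\mathbf n_t$, and take $p=1/4$ and $s=\min(A,k)$. Let $\ell$ be the largest integer such that a ball of radius $1/(4\ell)$ has volume at least $32k/\hat{\mathbf n}$. Put $m=\ell^d$. Then $c\hat{\mathbf n}/k\le m\le\hat{\mathbf n}/k\le M$.

Let $\vartheta_c=\mathbb 1_{C_c}$, and let $\zeta$ take the values $3/4,-1/4,0$ with probabilities $q/4,\,3q/4,\,1-q$. Then $\|\Gamma\|\le q/m$. Since
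$$m^2/M\ge c\,\hat{\mathbf n}s/k^2\ge c\min(1/C_1,1),$$
condition (17) holds for some $q\in(0,1]$ not depending on $t$. We obtain an array on $\mathcal I_{\mathbf n_t}$.

Let $B=S_{X_{\mathbf 0},1/(4\ell)}$. With probability $\frac13\cdot\frac q4\cdot2^{-d}$, the event $\mathcal E$ occurs, $\zeta=3/4$, and $B$ lies in the cube containing $X_{\mathbf 0}$. All labels of the array in $B$ then equal 1. By (18) and Chebyshev's inequality, $B$ also contains at least $16k$ points of the array, with conditional probability at least $1-8s/(32k)\ge3/4$.

Build these arrays for all $t$, with the same $Z_{\mathbf 0}$ and conditionally independently given $X_{\mathbf 0}$. Use the $t$-th array on $\mathcal I_{\mathbf n_t}\setminus\mathcal I_{\mathbf n_{t-1}}$, where $\mathcal I_{\mathbf n_0}=\emptyset$. Place independent observations with law $\nu$ at all remaining sites other than $\mathbf 0$. Two observations from different arrays are conditionally independent given $X_{\mathbf 0}$, and each is independent of $X_{\mathbf 0}$. They are therefore independent, and the field belongs to $\mathcal M(a)$.

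The training sample on $\mathcal I_{\mathbf n_t}$ differs from the $t$-th array at fewer than $k/2$ sites. On the event described above, all points of positive weight thus lie in $B$, and those with label 0 have total weight less than $k/2$. Hence $\mathbb P\{g_{\mathbf n_t}(X_{\mathbf 0})=1\}\ge2^{-d-4}q$. Since $Y_{\mathbf 0}$ is independent of $g_{\mathbf n_t}(X_{\mathbf 0})$,
$$L_{\mathbf n_t}(\mathbf 0)=\tfrac14+\tfrac12\,\mathbb P\{g_{\mathbf n_t}(X_{\mathbf 0})=1\}\ge L^*+2^{-d-5}q.\qquad\square$$

**Proof of Theorem 3** Condition (9) was not used in (14)–(16). It therefore suffices to show that $\sup_{\mathbf j}\pi_{\mathbf n}(\mathbf j)\to0$ for fixed $\delta$. By (14) and Chebyshev's inequality, any variables $T(P)$ with $\sum_P\mathbb ET(P)^2\le C\hat{\mathbf n}A$ satisfy
$$\sum_P\mu(P)\,\mathbb P\{T(P)>\delta\hat{\mathbf n}q_P/2\}\le\sum_P\frac{4K\,\mathbb ET(P)^2}{\delta^2\hat{\mathbf n}^2q_P}\le\frac{CA}k.\tag{19}$$

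(i) We translate the test site and the training region together. For $\tau\in(0,1)$, let $H=\{\mathbf h\in\mathbb Z^N:0\le h_l<\tau n_l\text{ for all }l\}$. This set is admissible and $|H|\ge\tau^N\hat{\mathbf n}$. Put
$$J=\bigcap_{\mathbf h\in H}(I+\mathbf h),\qquad F=\bigcup_{\mathbf h\in H}(I+\mathbf h)\setminus J.$$
Since $|F|\le((1+\tau)^N-(1-\tau)^N)\hat{\mathbf n}$, we can fix $\tau$ so that $|F|\le\delta\hat{\mathbf n}/(4K)$.

Let $T(P)=T_J(P)+T_F(P)$. By (11) and (14), $T_{I+\mathbf h}(P)\le T(P)+\delta\hat{\mathbf n}q_P/2$ for all $\mathbf h\in H$. So every cell that is bad for some $I+\mathbf h$ belongs to the random family
$$\mathcal S=\{P:T(P)>\delta\hat{\mathbf n}q_P/2\}.$$
The set $J$ is admissible and $F$ is a disjoint union of $2^N$ admissible sets, so (15) shows that (19) applies. By stationarity,
$$\begin{aligned}\pi_{\mathbf n}(\mathbf j)&=\frac1{|H|}\sum_{\mathbf h\in H}\mathbb P\{P(X_{\mathbf j+\mathbf h})\text{ is bad for }I+\mathbf h\}\le\frac1{|H|}\mathbb E\sum_{P\in\mathcal S}V_{\mathbf j+H}(P)\\&\le\mathbb E\sum_{P\in\mathcal S}\mu(P)+\frac1{|H|}\sum_{P\in\mathcal P}\mathbb E\Delta_{\mathbf j+H}(P)\le\frac{CA}k+C\sqrt{\frac Ak}.\end{aligned}$$
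The last step uses (19), (8), the Cauchy–Schwarz inequality and $|\mathcal P|\le\hat{\mathbf n}/k$.

(ii) Let $0<\tau\le\delta/(4K)$. Let $F$ consist of the $\lfloor\tau\hat{\mathbf n}\rfloor$ sites of $I$ nearest to $\mathbf j$, and put $J=I\setminus F$ and $t=\operatorname{dist}(\mathbf j,J)$. By (6), $|F|a(t)\le2^NA$. By (11) and (14),
$$T_I(P)\le T_J(P)+V_F(P)+\delta\hat{\mathbf n}q_P/4.$$
Thus, if $P=P(X_{\mathbf j})$ is bad for $I$, then $T_J(P)>\delta\hat{\mathbf n}q_P/2$ or $V_F(P)>\delta\hat{\mathbf n}q_P/4$.

Applying (5) to each cell and using (19), we see that the first event has probability at most
$$\frac{CA}k+|\mathcal P|\,a(t)\le\frac{CA}{\tau k}$$
for large $\mathbf n$. By Markov's inequality, (7), (6) and (14), the second has probability at most
$$\sum_P\frac4{\delta\hat{\mathbf n}q_P}\sum_{\mathbf i\in F}\mathbb P\{X_{\mathbf i}\in P,\,X_{\mathbf j}\in P\}\le\frac{4K\tau}\delta+\frac{CA}k.$$
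We conclude by letting $\mathbf n\to\infty$ and then $\tau\to0$. □

**Proof of Theorem 4** Let $r$ be the radius of a ball of volume $k/\hat{\mathbf n}$. Put $\beta=(\hat{\mathbf n}A/k^2)^{1/(d+1)}$ and $\omega=\beta r$. Then $r\to0$, $\beta\to0$ and
$$A/k=\beta^{d+1}k/\hat{\mathbf n}=o(\beta^2).\tag{20}$$
We must show that the worst-case error has order $\beta+r$.

*Upper bound.* For large $\mathbf n$, we have $\hat{\mathbf n}\mu(S_{x,4r})\ge2k$ for all $x\in[0,1]^d$. Let $t_0$ be the dyadic length in $(\omega/2,\omega]$, and let $B$ be a ball of radius at most $4r$. Decompose $B\cap[0,1)^d$ into the maximal dyadic cubes of side $t\ge t_0$ that it contains, and a remainder.

The parent of a maximal cube meets the boundary of $B$, so there are at most $C(r/t)^{d-1}$ maximal cubes of each side $t\le8r$. The remainder is covered by $C(r/t_0)^{d-1}$ dyadic cubes of side $t_0$. Let $U_t^2$ be the sum of $\Delta_I(Q)^2$ over all dyadic cubes of side $t$ in $[0,1)^d$. By (11) and the Cauchy–Schwarz inequality, simultaneously for all such $B$,
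$$\Delta_I(B)\le C\sum_{t_0\le t\le8r}(r/t)^{(d-1)/2}U_t+C\hat{\mathbf n}r^{d-1}\omega,$$
where $t$ runs over dyadic lengths. By (8), $\mathbb EU_t\le C\sqrt{\hat{\mathbf n}A}=Ck\beta^{(d+1)/2}$. Since $d\ge2$, the sum is geometric, and the right-hand side has expectation at most $Ck\beta$. Now (12), with $b=4r$, gives $e_{\mathbf n}(\mathbf j)\le C\beta+8r$ at every site.

*Lower bound of order $\beta$.* For $x\in[1/4,3/4]^d$, put $\widehat\eta_{\mathbf n}(x)=k^{-1}\sum_{\mathbf i\in I}Y_{\mathbf i}\mathbb 1_{\{X_{\mathbf i}\in S_{x,r}\}}$. The function $w_x-\mathbb 1_{S_{x,r}}$ has constant sign. Hence, as in [5] and [20],
$$|\eta_{\mathbf n}(x)-\widehat\eta_{\mathbf n}(x)|\le|V_I(S_{x,r})/k-1|.\tag{21}$$

Regard $\chi=\mathbb 1_{S_{0,r}}$ as a function on the torus $\mathbb R^d/\mathbb Z^d$. Its Fourier coefficients satisfy the classical bound ([17], Chapter VIII)
$$|\widehat\chi(\xi)|^2\le Cr^{d-1}\|\xi\|^{-d-1},\qquad\xi\in\mathbb Z^d\setminus\{0\}.\tag{22}$$
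Fix an even Schwartz function $\psi$ with $0\le\widehat\psi\le1$, $\widehat\psi(\xi)=1$ for $\|\xi\|\le1$, and $\widehat\psi(\xi)=0$ for $\|\xi\|\ge2$. Define $h$ on the torus by $\widehat h(\xi)=(1-\widehat\psi(\omega\xi))\widehat\chi(\xi)$. Then
$$\|h\|_\infty\le1+\|\psi\|_1,\qquad\sup_\xi|\widehat h(\xi)|^2\le Cr^{d-1}\omega^{d+1}\le CA/\hat{\mathbf n}.\tag{23}$$
For $\|z\|\le r$, Parseval's identity and (22) give
$$cr^{d-1}\|z\|\le\|\chi-\chi(\cdot+z)\|_2^2\le C\|z\|^2r^{d-1}/\omega+4\sum_{\|\xi\|\ge2/\omega}|\widehat\chi(\xi)|^2.$$
Taking $\|z\|$ to be a small constant multiple of $\omega$, we obtain
$$\int h\chi\ge\sum_{\|\xi\|\ge2/\omega}|\widehat\chi(\xi)|^2\ge cr^{d-1}\omega.\tag{24}$$

We apply Lemmas 4 and 5 with $p=1/2$, $s=A$, $\ell=\lfloor M^{1/d}\rfloor$ and $m=\ell^d$. Let $\zeta$ be a random sign and
$$\vartheta_c(x)=c_1m\int_{C_c}h(y-x)\,dy.$$
For $f\in\mathbb R^m$, the function $F=\sum_cf_c\mathbb 1_{C_c}$ has $\|F\|_2^2=\|f\|^2/m$. By (23),
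$$f^\top\Gamma f=c_1^2m^2\int\Big(\int F(y)h(y-x)\,dy\Big)^2dx\le Cc_1^2\,\frac{mA}{\hat{\mathbf n}}\|f\|^2.$$
So (17) and $|\Theta_c|\le1/2$ hold for a small constant $c_1$. Adding independent observations outside $I\cup\{\mathbf 0\}$ gives a field in $\mathcal L(a)$ with $\eta\equiv1/2$.

Condition on $\mathcal E$, $\zeta=1$ and $X_{\mathbf 0}=x\in[1/4,3/4]^d$. By (20),
$$(\omega\ell)^d\ge c\beta^dk/A\ge c\hat{\mathbf n}/k\to\infty.$$
Averaging $h(\cdot-x)$ over the cubes $C_c$ changes its integral over $S_{x,r}$ only through the cubes that meet the boundary of this ball. The change is at most $Cr^{d-1}/\ell=o(r^{d-1}\omega)$. By (24), the conditional mean of $\widehat\eta_{\mathbf n}(x)$ is thus at least $1/2+c\beta$. By (18) and (21), that of $\eta_{\mathbf n}(x)$ is at least $1/2+c\beta-\sqrt{2A/k}$.

The event $\mathcal E\cap\{\zeta=1,\ X_{\mathbf 0}\in[1/4,3/4]^d\}$ has probability $2^{-d}/6$. Hence (20) yields $e_{\mathbf n}(\mathbf 0)\ge c\beta$ for large $\mathbf n$.

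*Lower bound of order $r$.* Take an i.i.d. field with
$$\eta(x)=\frac12+\frac{\cos(2\pi bx_1)}{2\pi b},\qquad b=\lceil\Lambda/r\rceil.$$
For $x\in[1/4,3/4]^d$, we have $\mathbb E\widehat\eta_{\mathbf n}(x)-1/2=(\eta(x)-1/2)\,\widehat\chi(b,0,\dots,0)/\widehat\chi(0)$. By (22), the last ratio has modulus at most $1/2$ for a large constant $\Lambda$. Together with (21), this gives
$$\mathbb E|\eta_{\mathbf n}(x)-\eta(x)|\ge\tfrac12|\eta(x)-\tfrac12|-k^{-1/2}.$$
Integrating over $x$ and using (20), we get $e_{\mathbf n}(\mathbf 0)\ge cr-o(\beta)$. The larger of the two lower bounds is at least $c(\beta+r)$, which completes the proof. □
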